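# Jamming in the PATH Solver: Exact Pivot Limits for Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PATH solver of Dirkse and Ferris computes each iterate by pivoting along a piecewise-linear path. Its convergence theorem lets this path run to its end, whereas the implementation limits the number of pivots. We determine exactly which limits preserve global convergence. We work in exact arithmetic, count pivots of positive length, and consider $C^2$ problems in $n$ variables under the regularity assumptions of that theorem, with a quadratic approximation error. The smallest safe limit is $2^{n-1}-1$ for $n\ge3$. For analytic problems it is $2^{n-2}-1$ ($n\ge4$), and for generic $C^3$ problems it is $2^{\lfloor n/3\rfloor}-1$ ($n\ge6$). Below these limits the iterates can converge to a non-solution, even when the Jacobian is arbitrarily close to the identity. In the first case this can happen from almost every starting point. In the other two it happens from suitable starting points for the gradient of a strongly convex quartic, and in the last case for every small $C^3$ perturbation of it as well.

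## 1 Introduction

Newton's method extends to complementarity problems by replacing the linear system of each iteration with a linear complementarity problem [5]. Ralph [12] showed how to damp this extension by searching a piecewise-linear path to the Newton point. Dirkse and Ferris [1] combined his pathsearch with non-monotone stabilization in the PATH solver. They proved global and locally quadratic convergence when the linearizations are uniformly invertible [1, Theorem 8].

That theorem assumes that each path is generated as far as it can be. The solver described in the same paper, however, has a *minor iterations* option which bounds the number of pivots per linearization, and a *save best* option which returns the most advanced point found. A limit of 50 is used in [1, Section 5.7]. Such a limit looks harmless, since every piece of the path makes progress and the next path resumes where the last one stopped. For an affine problem with a P-matrix it only divides one path among several iterations.

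The aim of this paper is to find out how far the convergence theorem extends to the limited algorithm. The problem class is the following.

**Definition 1 (MCP)** *Let $B=\{z\in\mathbb R^n\mid l\le z\le u\}$, where $-\infty\le l_i<u_i\le\infty$, and let $f$ be a $C^2$ map from a neighborhood of $B$ to $\mathbb R^n$. The mixed complementarity problem is to find a zero of the normal map [13]*
$$f_B(x):=f(\pi_B(x))+x-\pi_B(x).$$

Write PATH($K$) for the algorithm that ends each path after $K$ linear pieces. We say that it *jams* if its iterates converge to a point that is not a zero of $f_B$. Under the regularity assumptions of Section 3, jamming is the only way it can fail, and we obtain the following exact answers.

| problems | smallest safe $K$ | what can happen for every smaller $K$ |
|---|---|---|
| $C^2$ or $C^\infty$, $n\ge3$ | $2^{n-1}-1$ | jamming from almost every starting point |
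| analytic or cubic, $n\ge4$ | $2^{n-2}-1$ | jamming from some starting point |
| generic $C^3$, $n\ge6$ | $2^{\lfloor n/3\rfloor}-1$ | an open set of problems, each with a jamming starting point |

Thus a limit of 50 can fail for a smooth problem in 7 variables, a cubic problem in 8, and an open set of problems in 18.

Exponentially long pivot sequences are well known from the work of Murty [9] and Fathi [2]; see also Gärtner, Jaggi and Maria [4]. We use Murty's example as a component. These examples concern the length of one path. For the algorithm to jam, infinitely many long paths must fit into a finite amount of progress. Jamming itself goes back to the theory of feasible direction methods, where Wolfe [16] gave an example with a non-Lipschitz gradient and McCormick [7] proposed bending the search path as a cure. Our results measure how much bending the Newton path needs.

In continuous time, analyticity and strong regularity exclude infinitely many switches in finite time (Pang and Shen [11]). In our polynomial example the switches are caused by the linearization errors. The idea of obtaining persistent chattering from a self-similar orbit comes from optimal control, notably Kupka [6], and self-similar cycles are a common source of counterexamples in optimization; see [17] for a recent one. Other algorithms do tolerate incomplete subproblem solutions, such as that of Murray and Prieto [8] and the gradient-safeguarded version of PATH due to Ferris, Kanzow and Munson [3]. Our lower bounds do not apply to them. We know of no earlier convergence theorem or counterexample for the pathsearch method with a fixed pivot limit.

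Section 2 describes the algorithm. Section 3 proves that the three limits suffice, and Section 4 proves that they cannot be lowered. Section 5 contains concluding remarks.

Norms are Euclidean unless stated otherwise, $\mathbb B$ is the closed unit ball, and $\pi_B$ is the projection onto $B$. We write $y_+$ for the positive part of $y$, $e_i$ for a unit vector and $\mathrm{Id}$ for the identity. For a square matrix $S$ put
$$N_S(y):=Sy_++y-y_+ .$$
If $S$ is a P-matrix (all principal minors positive), then $N_S$ is a bijection [15]. Its inverse is piecewise linear, and hence Lipschitz.

## 2 The PATH Solver with a Pivot Limit

### 2.1 Approximation and Path Generation

At a point $x$ with $z=\pi_B(x)$, the normal map is approximated by
$$A_x(x'):=f(z)+\nabla f(z)(\pi_B(x')-z)+x'-\pi_B(x').$$
The hyperplanes $x_i=l_i$ and $x_i=u_i$ are the *walls* of index $i$. They divide $\mathbb R^n$ into closed *cells*, on each of which $A_x$ is affine. The *Newton path* is the continuous solution of
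$$p(0)=x,\qquad A_x(p(t))=(1-t)f_B(x) \tag{1}$$
on the largest interval $[0,\bar T]\subset[0,1]$ such that $A_x$ is continuously invertible near $p(t)$ for all $t<\bar T$.

**Definition 2** *A* breakpoint *is a value $t\in(0,\bar T)$ near which $p$ is not affine. Given an integer $K\ge1$, the* limited path *is the restriction of $p$ to $[0,T]$, where $T$ is the $K$th breakpoint if there is one, and $T=\bar T$ otherwise.*

The limited path is what $K$ pivots produce, if pivots of length zero are not counted. Its endpoint has the largest value of $t$ found. At a breakpoint, $p(t)$ lies on a wall.

### 2.2 Non-Monotone Stabilization

Apart from the limit, the algorithm is that of [1]. Its parameters are $\sigma,\beta,\kappa\in(0,1)$, $\bar\Delta>0$, and integers $\bar m\ge0$, $\bar n\ge1$. Given a reference value $\mathcal R$, the descent test is
$$\|f_B(p^k(t))\|\le(1-\sigma t)\mathcal R. \tag{NmD}$$

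**Algorithm PATH($K$)**

1. Set $k=0$, $\Delta=\bar\Delta$ and $\mathcal R=\|f_B(x^0)\|$. Make $x^0$ a check point.
2. Stop if $f_B(x^k)=0$. Otherwise generate the limited path $p^k:[0,T_k]\to\mathbb R^n$ from $x^k$.
3. *(d-step)* If fewer than $\bar n$ steps have been taken since the last check point and $\|p^k(T_k)-x^k\|<\Delta$, set $t_k=T_k$, multiply $\Delta$ by $\beta$, and go to 5.
4. *(m-step)* If (NmD) fails at $T_k$, restore $k$, $\Delta$ and the path to their values at the last check point. If (NmD) now holds at $T_k$, set $t_k=T_k$. Otherwise choose $t_k\in(0,T_k)$ satisfying (NmD) and
$$t_k\ge\kappa\sup\{T\mid\text{(NmD) holds on }[0,T]\}.$$
Make $p^k(t_k)$ a check point. Choose $\mathcal R$ between its residual norm and the largest residual norm at the last $\bar m+1$ check points.
5. Set $x^{k+1}=p^k(t_k)$, increase $k$, and go to 2.

The sequence $\{x^k\}$ always means the iterates that are not discarded in Step 4.

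### 2.3 The Path near a Face

Consider a face of $B$ on which the variables $v=z_I$ are free and the others are fixed at bounds. Let $J$ be a nonempty set of fixed variables. Wherever $\nabla f_{II}$ is nonsingular on the face, define
$$d(v):=-(\nabla f_{II})^{-1}f_I,\qquad V(v):=f_J+\nabla f_{JI}\,d(v). \tag{2}$$
The vector $d$ is the Newton direction within the face, and $V$ is the force that drives the path across the walls with indices in $J$.

After translations and reflections we may suppose that the variables in $J$ are fixed at lower bounds equal to zero. Write $y=x_J$. Consider a path along which $x_I$ stays between its bounds, $y$ stays near zero, and the remaining coordinates stay beyond the bounds defining the face. These last coordinates do not enter rows $I\cup J$ of (1), so we suppress them and write $x=(v,y)$ and $z=(v,y_+)$. Rows $I$ of (1) read
$$\nabla f_{II}(z)(v(t)-v)+\nabla f_{IJ}(z)(y(t)_+-y_+)=-tf_I(z).$$
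Solving for $v(t)$ and substituting in rows $J$ gives
$$N_{S(x)}(y(t))=N_{S(x)}(y)-tW(x),\qquad W(x)=V(v)+O(\|y\|), \tag{3}$$
$$v(t)=v+t\,d(v)+O\big(t\|y\|+\|y(t)-y\|\big). \tag{4}$$
Here
$$S(x)=\nabla f_{JJ}-\nabla f_{JI}(\nabla f_{II})^{-1}\nabla f_{IJ},\qquad W(x)=f_J-\nabla f_{JI}(\nabla f_{II})^{-1}f_I+y-y_+,$$
with $f$ and $\nabla f$ evaluated at $z$.

**Definition 3** *A point $\bar v$ of the face is a* contact point *for $(I,J)$ if $\nabla f_{II}$ is nonsingular there and*
$$d(\bar v)\ne0,\qquad V(\bar v)=0,\qquad \nabla V(\bar v)\,d(\bar v)=0 .$$
*The map $f$ is in* general position *if, on every face and for every $J$, contact points occur only when $|I|\ge2|J|$.*

A contact point solves $2|J|$ equations in $|I|\le n-|J|$ unknowns. This count is the source of the exponent $n/3$.

## 3 A Global Convergence Result

Fix $\alpha>0$, and let $X_0=\{x\mid\|f_B(x)\|\le\alpha\}$ and $X=X_0+\bar\Delta\bar n\mathbb B$. We call the problem *regular* if there are $c,\delta,\epsilon,L>0$ such that the following hold for all $x\in X$.

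- **(A1)** $\|f_B(x')-A_x(x')\|\le c\|x'-x\|^2$ whenever $\|x'-x\|\le\delta$.
- **(A2)** $A_x$ maps a set containing $x+\delta\mathbb B$ bijectively onto a set containing $f_B(x)+\epsilon\mathbb B$, and the inverse is Lipschitz of modulus $L$.
- **(A3)** The Newton path from $x$ extends continuously to the right endpoint of its domain.

These are the assumptions of [1, Theorem 8], with the first stated on $X$ and in the quadratic form appropriate to $C^2$ data. By Ralph's lifting lemma [12], [1, Lemma 7], the Newton path exists for $t\le\min\{1,\epsilon/\|f_B(x)\|\}$ and is given there by the inverse in (A2).

We first show that the algorithm can fail only by reaching the limit in every late iteration.

**Lemma 4** *Let the problem be regular and $x^0\in X_0$. Then PATH($K$) either stops at a zero of $f_B$ or converges to some $\bar x\in X_0$. If $f_B(\bar x)\ne0$, then $\sum t_k<\infty$, the arcs $p^k([0,t_k])$ shrink to $\bar x$, and $t_k$ is the $K$th breakpoint of the Newton path for all large $k$.*

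**Proof** Assume that the algorithm does not stop, and put $r_k=\|f_B(x^k)\|$. By induction every check point has residual at most $r_0$, so all iterates lie in $X$. Set
$$\delta_0=\min\{\delta,(1-\sigma)/(cL)\},\qquad \epsilon_0=\min\{\epsilon,\delta_0/L\},\qquad \hat t=\min\{1,\epsilon_0/r_0\}.$$
If $\|p^k(t)-x^k\|\le\delta_0$, then (A2) and (A1) give
$$\|p^k(t)-x^k\|\le Ltr_k,\qquad \|f_B(p^k(t))\|\le(1-t)r_k+c\delta_0Ltr_k\le(1-\sigma t)r_k. \tag{5}$$
By the lifting lemma this applies whenever $tr_k\le\epsilon_0$.

Call a step *long* if $\|x^{k+1}-x^k\|>\delta_0$. A long step has $t_kr_k>\epsilon_0$, and any other step decreases the residual. The $i$th retained d-step has length less than $\bar\Delta\beta^{i-1}$, so only finitely many d-steps are long. Hence $r_k\le r_0$ for large $k$. A late long step is therefore an m-step with $t_k\ge\hat t$, and it gives $r_{k+1}\le(1-\sigma\hat t)\mathcal R$.

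Let $r=\limsup r_k$. The reference values have upper limit at most $r$. Infinitely many long steps would thus imply both $r\le(1-\sigma\hat t)r$ and $r\ge\epsilon_0$, which is impossible. So (5) holds at $t=t_k$ for all large $k$. It follows that $\|x^{k+1}-x^k\|\le(L/\sigma)(r_k-r_{k+1})$, and the iterates converge to some $\bar x\in X_0$.

If $f_B(\bar x)\neq0$, then (5) gives $\sum t_k<\infty$ and shows that the arcs shrink to $\bar x$. For large $k$ the Newton path exists on $[0,\hat t]$. A step with $t_k<T_k$ starts at a check point, where $\mathcal R\ge r_k$, so (5) gives $t_k\ge\kappa\hat t$. Since $t_k\to0$, all late steps end at the $K$th breakpoint. □

The next lemma describes the points at which this can happen.

**Lemma 5** *Suppose that PATH($K$) jams on a regular problem from a point of $X_0$. Then some face has a contact point for a pair $(I,J)$ with*
$$K\le2^{|J|}-2 .$$
*Moreover $|I|\ge1$, and $|I|\ge2$ if $f$ is analytic.*

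**Proof** Let $J$ consist of the indices whose walls are met by infinitely many of the arcs $p^k([0,t_k])$. By Lemma 4 it is nonempty. The late arcs form a connected set, on which every coordinate outside $J$ stays strictly below, between or above its bounds. Let $I$ consist of those that stay between. This puts us in the setting of Section 2.3, with $x^k=(v^k,y^k)\to(\bar v,0)$. The late arcs lie in $2^{|J|}$ cells, one for each sign pattern of $y$, and all these cells contain $\bar x$. From now on $k$ is large.

*Counting cells.* Continue the Newton path $p^k$ slightly beyond $t_k$. It remains in these cells and in the ball $x^k+\delta\mathbb B$, on which $A_{x^k}$ is injective. If two of its points lie in one cell, the segment joining them satisfies (1), and so belongs to the path. Hence each cell that is visited is occupied during a single interval of time, on which $p^k$ is affine.

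It follows that one of these intervals begins at each of the $K$ breakpoints. Two more begin at $t=0$, because the preceding step ended on a wall. Thus $K+2\le2^{|J|}$.

*The reduced matrix.* The map $A_{\bar x}$ is injective near $\bar x$, so its determinants on the $2^{|J|}$ cells are nonzero. They have the same sign, since otherwise it would fold two adjacent cells onto the same side of the image of their common wall. These determinants are the principal minors of $\nabla f(\pi_B(\bar x))$ indexed by $I\cup J'$, for $J'\subset J$. Hence $\nabla f_{II}$ is nonsingular and $S:=S(\bar x)$ is a P-matrix.

The map $N_{S(x^k)}-N_S$ has Lipschitz modulus $o(1)$, and $N_S^{-1}$ is Lipschitz. So (3) gives, uniformly for $0\le t\le t_k$,
$$N_S(y^k(t))-N_S(y^{k+1})=(t_k-t)\big(W(x^k)+o(\|W(x^k)\|)\big). \tag{6}$$
In particular,
$$\|y^{k+1}-y^k\|\le Ct_k\big(\|y^k\|+\|V(v^k)\|\big). \tag{7}$$

Put $\tau_k=\sum_{j\ge k}t_j$. We will use the following fact, in which $\mu_k\ge0$ is nonincreasing:
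$$\zeta^k\to0,\quad\|\zeta^{k+1}-\zeta^k\|\le Ct_k(\|\zeta^k\|+\mu_k)\quad\Longrightarrow\quad\|\zeta^k\|\le2C\tau_k\mu_k\ \text{ for large }k. \tag{8}$$
Indeed, $Z=\sup_{j\ge k}\|\zeta^j\|$ satisfies $Z\le C\tau_k(Z+\mu_k)$, and $\tau_k\to0$.

*Two impossible behaviors.* We claim that neither of the following can hold:

1. $V(v^k)=0$ for all large $k$;
2. $V(v^k)=\mu_k(a+o(1))$, where $a\ne0$ and $\mu_k>0$ is nonincreasing.

In case 1, (7) and (8) give $y^k=0$. Then (3) gives $y^k(t)\equiv0$ up to and slightly beyond $t_k$, so $t_k$ is not a breakpoint.

In case 2, they give $y^k=o(\mu_k)$, so that $W(x^k)=\mu_k(a+o(1))$. Summing (6) over the present and all later steps yields
$$N_S(y^k(t))=\lambda\,(a+o(1)),\qquad \lambda=(t_k-t)\mu_k+\sum_{j>k}t_j\mu_j>0 .$$
Thus $y^k(t)/\lambda\to N_S^{-1}(a)\ne0$, uniformly in $t$. Some coordinate of $y$ therefore never vanishes on the late arcs, contrary to the definition of $J$.

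*The contact conditions.* Case 2 with $\mu_k=1$ shows that $V(\bar v)=0$. Suppose that $\bar d:=d(\bar v)$ is also zero, or that $I$ is empty. Then (4) and (7) allow us to apply (8) with $\zeta^k=(v^k-\bar v,y^k)$ and $\mu_k=0$. We get $v^k=\bar v$, which is case 1. So $I\ne\emptyset$ and $\bar d\ne0$.

Now (4) and (7) give $v^{k+1}-v^k=t_k(\bar d+o(1))$, and therefore
$$v^k=\bar v-\tau_k(\bar d+o(1)).$$
Case 2 with $\mu_k=\tau_k$ shows that $\nabla V(\bar v)\bar d=0$. Hence $\bar v$ is a contact point.

Finally, let $f$ be analytic and $|I|=1$. Then $V$ is an analytic function of one variable. Either it vanishes identically near $\bar v$, giving case 1, or it vanishes to a finite order $j$, giving case 2 with $\mu_k=\tau_k^j$. Both are impossible. □

We can now state the positive half of our result.

**Theorem 6** *Let the problem be regular and $x^0\in X_0$. Then PATH($K$) stops at or converges to a zero of $f_B$ in each of the following cases:*

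- *(a) $K\ge2^{n-1}-1$;*
- *(b) $f$ is analytic and $K\ge2^{n-2}-1$;*
- *(c) $f$ is in general position and $K\ge2^{\lfloor n/3\rfloor}-1$.*

*Furthermore, for any $C^3$ map $f$, the map $f+q$ is in general position for almost every polynomial map $q$ of degree at most two.*

**Proof** If the algorithm fails, it jams by Lemma 4. The set $J$ of Lemma 5 then has at most $n-1$, $n-2$ or $\lfloor n/3\rfloor$ elements, respectively. This contradicts $K\le2^{|J|}-2$.

For the last assertion, fix a face and a set $J$ with $|I|<2|J|$, and form $d$ and $V$ for $f+q$. The map $(v,q)\mapsto(V,\nabla V\,d)$ is $C^1$ on the open set where $d$ is defined and nonzero. Changing $q_J$ does not affect $d$. Adding a constant vector to $q_J$ adds it to $V$. Adding the quadratic $h\langle d(v),\cdot-v\rangle^2$ leaves $V(v)$ unchanged and adds $2\|d(v)\|^4h$ to $\nabla V(v)d(v)$.

The map is therefore a submersion, and its zeros form a $C^1$ manifold of codimension $2|J|>|I|$. The projection of this manifold to the space of maps $q$ has measure zero. There are finitely many faces and sets $J$. □

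## 4 Jamming Examples

We now show that all three bounds in Theorem 6 are exact. Throughout this section, $\theta$ is any number with $0<\theta\le(1-\sigma)/3$.

### 4.1 Problems Close to the Identity

In our examples the stabilization never intervenes, so its other parameters play no role.

**Lemma 7** *Suppose that $\nabla f$ is Lipschitz on $B$ and $\|\nabla f-\mathrm{Id}\|\le\theta$ there. Then the problem is regular for every $\alpha$ and has exactly one solution. Every Newton path is defined on $[0,1]$, and PATH($K$) always accepts $x^{k+1}=p^k(T_k)$.*

**Proof** Each of $f_B$ and $A_x$ is the identity plus a map of Lipschitz modulus $\theta$. Both are therefore bijections whose inverses have modulus $1/(1-\theta)$. This gives (A2), (A3), uniqueness of the solution and $\bar T=1$. Taylor's theorem gives (A1). Also
$$\|f_B(p(t))\|\le\Big(1-t+\frac{2\theta t}{1-\theta}\Big)\|f_B(x)\|\le(1-\sigma t)\|f_B(x)\|.$$
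So the residuals decrease, $\mathcal R$ is never below the current residual, and (NmD) always holds. □

On such a problem the algorithm without a pivot limit converges Q-quadratically from every starting point, by [1, Theorem 8].

**Definition 8** *Let $S$ be a P-matrix and $y(t)=N_S^{-1}(\omega_0+t(\omega_1-\omega_0))$ for $t\in\mathbb R$. The segment $[\omega_0,\omega_1]$ is a* $K$-crossing *for $S$ if $y(t)$ has a zero coordinate at exactly $K+1$ values $t\in[0,1]$, including $0$ and $1$, and at each of them exactly one coordinate vanishes and changes sign.*

We need three properties of crossings.

**(C1)** A $K$-crossing remains one if it is reversed, or if its endpoints are multiplied by two positive numbers. This follows from the positive homogeneity of $N_S$, since the new segment is a radial rescaling and reparametrization of the old.

**(C2)** If $S$ and the line are perturbed slightly, then on a slightly larger interval the curve crosses the same coordinate hyperplanes in the same order, and no others. The crossing times and points vary continuously. Indeed, each crossing is determined by a nonsingular linear system, and the signs of the other coordinates and the order of the times are strict inequalities. Linear interpolation between the perturbed crossing points gives the perturbed curve.

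**(C3)** If no column of $S-\mathrm{Id}$ is zero, the curve fails to be affine at every crossing. For the matrices of $N_S$ on the two sides of $y_i=0$ differ by $(S-\mathrm{Id})e_ie_i^\top$, so they cannot agree on a velocity whose $i$th coordinate is nonzero.

The next lemma is a rescaled symmetric form of Murty's example [9].

**Lemma 9** *For $m\ge2$ there are symmetric $m\times m$ P-matrices $M$, arbitrarily close to $\mathrm{Id}$ and with no zero entry, that have a $K$-crossing for each $K=1,\dots,2^m-2$.*

**Proof** Let $M_0$ be lower triangular, with ones on the diagonal and twos below it. Put
$$y_1(t)=t,\qquad y_{i+1}(t)=2^{-i}-|y_i(t)|.$$
The first coordinate of $N_{M_0}(y(t))$ is $t$, and consecutive coordinates differ by $y_{i+1}+|y_i|=2^{-i}$. So $N_{M_0}(y(t))$ traces a line.

On $[-1,1]$ the function $y_i$ has $2^{i-1}$ linear pieces, each running between $-2^{1-i}$ and $2^{1-i}$. It changes sign at their midpoints, which are endpoints of pieces for all later coordinates. There are thus $2^m-1$ distinct crossings, and any $K+1$ consecutive ones delimit a $K$-crossing.

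Now set $M_{ii}=1$ and $M_{ij}=2\rho^{|i-j|}$ for $i\ne j$, and let $D=\operatorname{diag}(\rho,\dots,\rho^m)$. As $\rho\downarrow0$, we have $M\to\mathrm{Id}$ and $D^{-1}MD\to M_0$. Since $N_M(Dy)=DN_{D^{-1}MD}(y)$, the result follows from (C2). □

### 4.2 A Smooth Problem

One problem defeats all limits below the bound of Theorem 6(a), from almost all starting points.

**Theorem 10** *Let $n\ge3$ and $B=\mathbb R\times\mathbb R_+^{n-1}$. There is a $C^\infty$ map $f$ satisfying the hypotheses of Lemma 7 such that, for every $K=1,\dots,2^{n-1}-2$, PATH($K$) jams from almost every $x^0\in\mathbb R^n$.*

**Proof** Let $m=n-1$, and take $M$ from Lemma 9 with $\|M-\mathrm{Id}\|\le\theta/2$. Fix one $K$-crossing for each $K$. For $s\in\mathbb R$ and $z\in\mathbb R^m$ the map will be
$$f(s,z)=(\phi(s),\,Mz-g(s)).$$
The function $g$ contains a sequence of traps, and $\phi$ steers the iterates into them.

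*The function $\phi$.* Let $0<\rho\le1/32$, $a_0=1$ and $a_{j+1}=\rho\exp(-1/a_j)$. Then $a_{j+1}\le\rho a_j^2$. For $j\ge1$, divide $[a_{j-1}/4,a_{j-1}/2]$ into $j$ equal open intervals, called *slots*. Let $R_j$ be one of them, to be chosen at the end.

Define a nondecreasing function $\nu$ on $(0,\infty)$ as follows. It equals $a_1$ to the right of $R_1$, and $a_{j+1}$ between $R_{j+1}$ and $R_j$. On each $R_j$ it is a rescaled copy of one fixed smooth step. Extend it to an odd function.

The $r$th derivative of the step on $R_j$ is $O(a_j(j/a_{j-1})^r)$, which is summable in $j$ for every $r$. Hence $\nu$ is $C^\infty$, with all derivatives zero at the origin. On $[a_j/4,a_{j-1}/4]$ we have $\nu\le a_{j+1}\le\rho a_j^2$, so $|\nu(s)|\le16\rho\min\{s^2,1\}$ everywhere. Put
$$\phi(s)=s\exp\int_0^s\frac{\nu(r)\,dr}{r(r-\nu(r))}.$$
This function is odd and $C^\infty$, is affine for $s\ge1/2$, and satisfies $\phi'=1+O(\rho)$ uniformly. Its Newton map is $s-\phi(s)/\phi'(s)=\nu(s)$.

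*The function $g$.* Assign to each $j=3,6,9,\dots$ a limit $K_j\in\{1,\dots,2^m-2\}$, using every value infinitely often. Fix such a $j$, and let $[\omega_0,\omega_1]$ be the chosen $K_j$-crossing. For $k\ge0$ put
$$s_k=\frac{a_{j+2}}4\Big(3+\frac1{k+1}\Big),\qquad h_k=\frac{s_k-s_{k+1}}{s_k-a_{j+3}},\qquad \Omega_k=2^{-k}a_{j+3}\,\omega_{k\bmod2}.$$
Then $0<h_k<1$ and $1/h_k\le4(k+2)^2$.

Take a fixed smooth bump that equals one near its center. For each $j$, place the following rescaled copies of it:

- one with center $a_{j+1}$, radius $a_{j+1}/4$ and central value $\Omega_0$;
- for each $k\ge0$, one with center $s_k$, radius $a_{j+2}/(10(k+2)^2)$ and central value $\Omega_k+(\Omega_{k+1}-\Omega_k)/h_k$.

Their supports are disjoint. Let $g$ be their sum, extended to an even function. The $r$th derivatives of the two kinds of bump are
$$O\big(a_{j+3}a_{j+1}^{-r}\big)\quad\text{and}\quad O\big(2^{-k}(k+2)^{2r+2}a_{j+3}a_{j+2}^{-r}\big).$$
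These are summable over $j$ and $k$, and are $O(\rho)$ when $r=1$. So $g$ is $C^\infty$, and Lemma 7 applies for small $\rho$, whichever slots are chosen. The solution is the origin.

*The traps.* The Newton path from $(s,y)$ is
$$s(t)=(1-t)s+t\nu(s),\qquad N_M(y(t))=(1-t)N_M(y)+t\big[g(s)-(s-\nu(s))g'(s)\big]. \tag{9}$$
Let $j$ be a multiple of three and $K=K_j$. We claim that the algorithm jams once an iterate has
$$s\in[a_j,a_{j-1}/2]\setminus R_j. \tag{10}$$

Near such an $s$ the function $g$ vanishes. So $y(t)=(1-t)y$, there is no breakpoint, and the next iterate is $(\nu(s),0)$. This is $(a_j,0)$ or $(a_{j+1},0)$, and the first of these leads in the same way to the second.

From $(a_{j+1},0)$ the path has $y(t)=tN_M^{-1}(\Omega_0)$. It too has no breakpoint, and it ends at $(s_0,N_M^{-1}(\Omega_0))$.

From $(s_k,N_M^{-1}(\Omega_k))$ we have $\nu(s_k)=a_{j+3}$, so (9) gives
$$s(h_k)=s_{k+1},\qquad N_M(y(t))=\Omega_k+\frac{t}{h_k}(\Omega_{k+1}-\Omega_k).$$
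By (C1) and (C3), the $K$th breakpoint is $h_k$. The next iterate is $(s_{k+1},N_M^{-1}(\Omega_{k+1}))$. The iterates thus converge to $(3a_{j+2}/4,0)$, which proves the claim.

*The choice of slots.* We choose the $R_j$ in order, arbitrarily when $j$ is not a multiple of three. Let $j$ be a multiple of three. By (9), the iteration at points with $s>a_{j-1}/2$ depends only on slots already chosen.

For each of the $j$ candidate slots $R$, let $G(R)$ be the set of starting points with $s>a_{j-1}/2$ for which PATH($K_j$) reaches the region $s\le a_{j-1}/2$, and first does so with $s\in R$. These sets are disjoint. They are Borel, because the step length is a semialgebraic function of $y$ and the bracket in (9). Choose $R_j$ so that $G(R_j)$ has standard Gaussian measure at most $1/j$.

Now fix $K$, and suppose that PATH($K$) does not jam from a point $x^0$ with $s>0$. By (9) and Lemma 4, the first coordinates of the iterates stay positive and tend to zero. They cannot jump over $[a_j,a_{j-1}/2]$, because $\nu\ge a_j$ to the right of this interval. By (10), it follows that $x^0\in G(R_j)$ for all large $j$ with $K_j=K$. The points with this property form a null set, by Fatou's lemma. The case $s<0$ is symmetric, and the hyperplane $s=0$ is null. □

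In particular, the limited algorithm need not even converge locally. The solution in this example is degenerate, as it must be for local convergence to fail.

### 4.3 A Polynomial Problem

In Theorem 10 the data oscillate infinitely often, which a polynomial cannot do. We now let the linearization errors supply the oscillation. The steps will alternately cover about one half and one third of the remaining distance to a contact point. The resulting errors alternate in relative size, and this is enough to reverse the force $V$ at each iteration.

Let $m\ge2$, $n\ge m+2$ and $B=[-1,1]^{n-m}\times[0,1]^m$. Let $I$ index the first $n-m$ variables and $J$ the last $m$, and consider the face $z_J=0$. Put $E=\{w\in\mathbb R^I\mid w_1=0\}$.

Suppose that a $C^3$ map $f$ has a contact point $\bar v$ in the relative interior of this face, with $\bar d=d(\bar v)\notin E$. Its *data* are $(S,\bar e,a,\Lambda)$, where $\bar e$ is the projection of $\nabla d(\bar v)\bar d$ onto $E$ along $\bar d$, and
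$$S=S(\bar v,0),\qquad a=\tfrac12\nabla^2V(\bar v)[\bar d,\bar d],\qquad \Lambda=\nabla V(\bar v)|_E .$$

**Lemma 11** *Let $M$ be as in Lemma 9, with a $K$-crossing $[\omega_0,\omega_1]$. Suppose that a quadruple $(M,\bar e,a,\Lambda)$ satisfies, for all real $\xi$,*
$$a+\frac{\xi}{32}\Lambda\bar e=\alpha_0(\xi)\omega_0+\alpha_1(\xi)\omega_1, \tag{11}$$
*where*
$$\alpha_0(\xi)=2+\tfrac{26}9(\xi-21),\qquad \alpha_1(\xi)=-\tfrac14-\tfrac{13}4(\xi-21).$$
*Then the quadruple has a neighborhood with the following property. If a $C^3$ map $f$ satisfies the hypotheses of Lemma 7 and has a contact point with data in this neighborhood, then PATH($K$) jams from some starting point.*

**Proof** *Rescaling.* Consider first any contact point, with data $(S,\bar e,a,\Lambda)$ and $S$ near $M$. Write
$$v=\bar v-\tau\bar d+\tau^2w,\qquad y=\tau^3\hat y,\qquad t=\eta\tau,$$
where $\tau>0$ and $w\in E$. Let $w$ and $\hat y$ be bounded and $0\le\eta\le1$. As $\tau\downarrow0$ the path stays within $O(\tau)$ of $(\bar v,0)$, so (3) and (4) apply. The contact conditions and Taylor's theorem give $W(x)=\tau^2(a+\Lambda w+o(1))$. Hence
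$$N_{S(x)}(y(t)/\tau^3)=N_{S(x)}(\hat y)-\eta\,(a+\Lambda w+o(1)),\qquad S(x)=S+o(1),$$
$$v(t)=\bar v-\big(\tau(1-\eta)+O(\tau^2)\big)\bar d+\tau^2(w-\eta\bar e)+O(\tau^3).$$
In the limit, a step with $\eta<1$ multiplies $\tau$ by $1-\eta$, and acts on $w$ and $\omega=N_S(\hat y)$ by
$$w^+=\frac{w-\eta\bar e}{(1-\eta)^2},\qquad \omega^+=\frac{\omega-\eta(a+\Lambda w)}{(1-\eta)^3}. \tag{12}$$

*A cycle of length two.* Now take the data in (11). We have $(\alpha_0,\alpha_1)=(2,-\frac14)$ at $\xi=21$, and $(-\frac89,3)$ at $\xi=20$. Substitution in (12) gives
$$\big(\tfrac{21}{32}\bar e,\ \omega_0\big)\ \xrightarrow{\ \eta=1/2\ }\ \big(\tfrac{20}{32}\bar e,\ \omega_1\big)\ \xrightarrow{\ \eta=1/3\ }\ \big(\tfrac{21}{32}\bar e,\ \omega_0\big).$$
The two steps traverse $[\omega_0,\frac18\omega_1]$ and $[\omega_1,\frac8{27}\omega_0]$. Both are $K$-crossings by (C1).

Let $Y_i$ be the coordinate hyperplane containing $N_M^{-1}(\omega_i)$. Near that point, $N_M$ maps $Y_i$ linearly onto a piece of a hyperplane $H_i$. Since the crossings are transversal, $\omega_{1-i}\notin H_i$. In particular $\omega_0$ and $\omega_1$ are linearly independent.

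By (C2) and (C3), near the cycle the $K$th breakpoint of a step starting in $E\times H_i$ is the value of $\eta$ for which $\omega^+\in H_{1-i}$. Thus (12) defines smooth local maps $F_i:E\times H_i\to E\times H_{1-i}$. The cycle gives a fixed point of $F=F_1\circ F_0$.

*The cycle is repelling.* Near the cycle, $F_i$ takes the plane $\{(\xi\bar e/32,\lambda\omega_i)\}$ to the corresponding plane for $1-i$, according to
$$\eta=\frac{\lambda}{\alpha_i(\xi)},\qquad \xi^+=\frac{\xi-32\eta}{(1-\eta)^2},\qquad \lambda^+=-\frac{\eta\,\alpha_{1-i}(\xi)}{(1-\eta)^3}.$$
The Jacobians at $(\xi,\lambda)=(21,1)$ for $i=0$, and at $(20,1)$ for $i=1$, are
$$\begin{pmatrix}116/3&-24\\ 65/9&4\end{pmatrix},\qquad\begin{pmatrix}-1&-3\\ -13/24&5/2\end{pmatrix}.$$
Their product has characteristic polynomial $\mu^2+\frac{112}3\mu-1353$, which has no root with $|\mu|\le1$.

For the remaining eigenvalues, take $w$ modulo $\bar e$ and $\omega$ modulo $\operatorname{span}\{\omega_0,\omega_1\}$. The latter quotient is naturally isomorphic to $H_i/\mathbb R\omega_i$ for each $i$. In these quotients variations of $\eta$ have no effect. The derivative of (12) is therefore block triangular, with diagonal blocks $(1-\eta)^{-2}\mathrm{Id}$ and $(1-\eta)^{-3}\mathrm{Id}$. Over the cycle these give the eigenvalues $9$ and $27$. So all eigenvalues of the derivative $D$ of $F$ at its fixed point have modulus greater than one.

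*An orbit of the algorithm.* Use coordinates $\zeta=(w,\hat y)\in E\times Y_0$, translated so that the fixed point is zero. Choose a norm in which $\|D^{-1}\|\le\gamma<1$. Then choose a small closed ball $Q$, of radius $r$, on which
$$\|F(\zeta)-D\zeta\|\le\tfrac12(1-\gamma)r .$$

Let $f$ have a contact point with nearby data. By Lemma 7, (C2) and (C3), two iterations of PATH($K$) define a continuous map
$$(\tau,\zeta)\mapsto\big(\Theta(\tau,\zeta),\tilde F(\tau,\zeta)\big)$$
for small $\tau>0$ and $\zeta\in Q$. As $\tau\downarrow0$, the map $\tilde F$ converges uniformly to the two-step map given by (12) for the data of $f$. That map depends continuously on the data, and $\Theta/\tau$ is close to $1/3$. So if the data are close enough to those in (11), there is a $\tau_0>0$, depending on $f$, such that
$$0<\Theta(\tau,\zeta)\le\tau/2,\qquad\|\tilde F(\tau,\zeta)-D\zeta\|\le(1-\gamma)r\qquad(0<\tau\le\tau_0,\ \zeta\in Q).$$

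Given a sequence $(\zeta_k)_{k\ge0}$ in $Q$, define $\tau_{k+1}=\Theta(\tau_k,\zeta_k)$ and
$$\zeta_k'=D^{-1}\big(\zeta_{k+1}-\tilde F(\tau_k,\zeta_k)+D\zeta_k\big).$$
Then $\|\zeta_k'\|\le\gamma(2-\gamma)r\le r$, and $\zeta_k'$ depends continuously on finitely many terms of the sequence. We have thus defined a continuous self-map of the compact convex set $Q^{\mathbb N}$, with the product topology. It has a fixed point by the Schauder–Tychonoff theorem [14].

At this fixed point $\zeta_{k+1}=\tilde F(\tau_k,\zeta_k)$ for all $k$. So the pairs $(\tau_k,\zeta_k)$ represent every second iterate of a run of PATH($K$). Since $\tau_k\to0$, the run converges to $(\bar v,0)$. This is not a solution, because $\bar d\ne0$ implies $f_I(\bar v,0)\ne0$. □

It remains to realize (11) with a polynomial.

**Theorem 12** *Let $m\ge2$, $1\le K\le2^m-2$, $n\ge m+2$ and $B=[-1,1]^{n-m}\times[0,1]^m$.*

- *(a) There is a polynomial $\Phi$ of degree at most four, with $\|\nabla^2\Phi-\mathrm{Id}\|<\theta$ on $B$, such that PATH($K$) applied to $f=\nabla\Phi$ jams from some starting point.*
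- *(b) If $n\ge3m$, then $\Phi$ can be chosen so that every $C^3$ map sufficiently close to $\nabla\Phi$ in $C^3(B)$ defines a regular problem on which PATH($K$) jams from some starting point.*

**Proof** Take $M$ and $[\omega_0,\omega_1]$ from Lemma 9. Write $v=v_1e_1+w$ with $w\in E$, and for $z\in\mathbb R^m$ set
$$\Phi(v,z)=\tfrac12\|v-e_1\|^2-\tfrac{\rho}{2}v_1^2v_2+\tfrac12z^\top Mz+z^\top g(v),$$
$$g(v)=v_1\Lambda w+v_1^2\Lambda'w+v_1^3h .$$
Here $\rho>0$, the linear maps $\Lambda,\Lambda':E\to\mathbb R^m$ and the vector $h\in\mathbb R^m$ are to be chosen. From (2),
$$d(v)=e_1-v+\rho(v_2e_1+v_1e_2)+O(\|v\|^2),$$
$$V(v)=g+\nabla g\,d=\Lambda w+v_1^2(3h+\rho\Lambda e_2)+v_1(2\Lambda'-\Lambda)w+\rho v_2\Lambda w+O(\|v\|^3).$$
So the origin is a contact point with $\bar d=e_1$. Since $\nabla g(0)=0$, its data are
$$S=M,\qquad \bar e=\rho e_2,\qquad a=3h+\rho\Lambda e_2,\qquad\Lambda .$$

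Equation (11) prescribes $a$ and $b:=\Lambda\bar e$ as fixed linear combinations of $\omega_0$ and $\omega_1$. We satisfy it by taking $\Lambda e_2=b/\rho$ and $h=(a-b)/3$.

To obtain the bound on $\nabla^2\Phi$, first make $M-\mathrm{Id}$ and $\rho$ small. Then scale $\omega_0$ and $\omega_1$ down, as (C1) allows, so that $\Lambda e_2$ and $h$ are small. Finally take $\Lambda'$ and the other columns of $\Lambda$ small. Lemma 11 now proves (a).

For (b), the expansions above give
$$\big(V,\ \nabla V\,d\big)=\big(\Lambda w,\ \ v_1(2a+b)+2(\Lambda'-\Lambda)w\big)+O(\|v\|^2).$$
The vectors $a$ and $b$ are linearly independent, since by (11) their span contains $2\omega_0-\frac14\omega_1$ and $-\frac89\omega_0+3\omega_1$. The first two columns of the Jacobian of this map at the origin have the form $(0,2a+b)$ and $(b/\rho,\ast)$, so they are independent too. Each remaining column $(\Lambda e_i,2(\Lambda'-\Lambda)e_i)$ can be any small vector in $\mathbb R^{2m}$. As $n-m\ge2m$, we can choose these columns so that the Jacobian has rank $2m$.

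A small $C^3$ perturbation of $f$ changes $(V,\nabla V\,d)$ by a small amount in $C^1$ near the origin. The perturbed map therefore has a zero near the origin, by the implicit function theorem [10]. This zero is a contact point. Its data involve derivatives of $f$ of order at most three, so they are close to those above. The hypotheses of Lemma 7 also persist, and Lemma 11 applies. □

Taking $m=n-2$ in (a) shows that Theorem 6(b) is exact for $n\ge4$, already for cubic maps. Taking $m=\lfloor n/3\rfloor$ in (b) shows that Theorem 6(c) is exact for $n\ge6$, since every $C^3$ neighborhood contains maps in general position.

## 5 Conclusion

On regular problems, the global convergence of the pathsearch method survives a fixed pivot limit, but only an exponentially large one. Analyticity of the data saves a factor of about two, and general position divides the exponent by three. Good conditioning does not lower any of the three thresholds, and symmetry of the Jacobian does not lower the last two.

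The results concern exact arithmetic and the rule of stopping at the $K$th breakpoint. The orbits constructed in Theorem 12 follow a repelling cycle, and we do not claim that they attract an open set of starting points. Failure from almost every starting point is proved only for the smooth problem of Theorem 10.

The proofs also give a simple remedy. Lemmas 4 and 5 remain valid if the limit varies with the iteration, and they show that in a jamming run every late iteration reaches a limit of at most $2^{n-1}-2$. Raising the limit by one whenever it is reached therefore restores global convergence on every regular problem.
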